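# Memory Cost of Determinism in Finite-State Inference: A Quadratic Law and Its Exception for Coins

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-memory learner reads independent samples and moves among $S$ states by a fixed rule. Good rules are often randomized, and the question of how much memory this saves goes back to Hellman and Cover. Answers are known for particular tasks, such as testing two fixed distributions or estimating the bias of a coin, where the saving is a constant number of bits.

We determine the worst case, up to logarithmic factors, over testing problems on fixed alphabets with letter probabilities bounded away from zero. Every randomized $S$-state tester, however small its transition probabilities, can be replaced by a deterministic tester with $O(S^2\log S)$ states and the same error guarantee. Conversely, some problems on seven letters require $\Omega(S^2/\log S)$ deterministic states, and five letters already force $S^2/\mathrm{polylog}\,S$. Removing randomness therefore doubles the number of memory bits in the worst case. On two letters, it costs only a constant number of bits for every testing problem.

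## 1. Introduction

Learning from a stream means compressing everything seen so far into a small state. In the *finite-memory model* of Hellman and Cover [8], a learner receives i.i.d. samples $X_1,X_2,\ldots$ from an unknown distribution $p$ and applies one time-invariant rule:
$$M_1=f(M_0,X_1),\qquad M_2=f(M_1,X_2),\qquad\ldots$$
The state $M_t$ takes one of $S$ values and determines the current answer. Samples are unlimited, and performance is measured in the long run. A *randomized* rule may use fresh randomness at no charge. A *deterministic* rule must extract any randomness from the data and hold it in its state.

Three comparisons between the two are known. **(i)** For two fixed simple hypotheses, a constant number of extra bits lets deterministic rules match randomized rules of every size [7]. **(ii)** This constant is not uniform: with rare enough letters, two randomized states beat any given number of deterministic states [9]. **(iii)** For the bias of a coin, randomized rules achieve mean squared error $\Theta(1/S)$. Leighton and Rivest [11] lost a logarithm when derandomizing them, and Berg, Ordentlich and Shayevitz [2] removed that loss.

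The survey [4, §3.2] asks in which cases randomization helps. We address the quantitative form of this question, for sources without rare letters. **(Q1)** *Is the deterministic memory bounded in terms of the randomized memory, uniformly over all problems?* If so, **(Q2)** *is the overhead always a constant number of bits, as in (i) and (iii), or can randomness save a constant fraction of the memory?*

We know of no earlier answer to either question. Existing deterministic constructions are designed for one task at a time (see Appendix C for further context). We prove the following.

- **A general simulation.** Every randomized $S$-state tester has a deterministic replacement with $O(S^2\log S)$ states.
- **A matching separation.** The exponent $2$ is optimal on every alphabet of at least five letters. A polynomial gap already appears on four.
- **An exception for coins.** On two letters, every testing problem can be derandomized with a constant factor more states, and we find the sharp order of that factor.

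## 2. Main Results

There is an obvious attempt at (Q1): extract fair bits from the data and use them to sample each transition. Its cost grows with the binary length of the transition probabilities, which is not bounded by any function of $S$.

**An illustrative example.** Take two letters and two states. In state $0$, letter $1$ causes a move to state $1$ with probability $\varepsilon$. In state $1$, letter $2$ causes a move back with probability $2\varepsilon$. Direct simulation uses at least about $\log(1/\varepsilon)$ states. However, the long-run odds of state $1$ equal $p_1/(2p_2)$ for every $\varepsilon$, so we may as well take $\varepsilon=1/2$. Only the equilibrium is scored, and the speed is ours to choose.

With more states, one common speed-up is not enough, because a chain can have $S-1$ different time scales. Nor can small entries be discarded: one transition of probability $\varepsilon^k$ may carry as much flow as a path of $k$ transitions of probability $\varepsilon$. We must shorten all the time scales, preserve the equilibrium, and do so without knowing $p$.

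Logarithms are base two, and $C$ denotes an absolute constant.

**Assumption 2.1.** The alphabet is $[n]$ with $n\ge2$. For some $0<a<1/n$, the unknown distribution lies in $\Delta=\{p:\ p_i\ge a\text{ for all }i\}$.

**Definition 2.2 (Machines and memory complexity).** A *machine* consists of a finite state set, a start state $s_0$, and stochastic matrices $P_1,\ldots,P_n$. On letter $i$ it moves according to $P_i$. It is *deterministic* if all entries are $0$ or $1$. Its *long-run law* is
$$\mu_p(s)=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\Pr\nolimits_p(M_t=s).$$
A *testing problem* is a pair $H=(H_0,H_1)$ of disjoint nonempty subsets of $\Delta$. A *tester* is a machine with an output $o(s)\in\{0,1\}$ at each state. It has error at most $\delta$ if $\mu_p(o\ne y)\le\delta$ for $y\in\{0,1\}$ and all $p\in H_y$. The least number of states of such a tester is $R_\delta(H)$, and the least number for a deterministic one is $D_\delta(H)$.

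**Theorem 2.3 (Sufficiency).** *Let a machine have $S\ge2$ states and long-run law $\mu_p$, and let $0<\zeta<1/2$. There is a deterministic machine with at most*
$$C\,nS\Big(S\log S\,\log\frac1a+\log\frac1\zeta\Big)$$
*states, each labeled by a state of the original machine, such that the long-run law $\mu'_p$ of the label satisfies*
$$\mu'_p(E)\le1.1\,\mu_p(E)+\zeta\qquad\text{for all }p\in\Delta\text{ and all sets of states }E.$$

This theorem does not refer to a task, so it applies to any bounded nonnegative loss. For testing, the error guarantee can be preserved exactly.

**Corollary 2.4.** *If $0<\delta\le1/3$ and $R=R_\delta(H)$ is finite, then $D_\delta(H)\le C\,n\log(1/a)\,R^2\log R$.*

**Theorem 2.5 (Necessity).** *Fix $n\ge4$ and $0<a<1/n$. There is $c>0$ such that, for every large $S$, some problem $H$ has $R_{1/3}(H)\le S$ and*
$$D_{1/3}(H)\ge\begin{cases}c\,S^2/\log S,&n\ge7,\\ c\,S^2/(\log S)^{17},&n\in\{5,6\},\\ c\,S^{3/2}/(\log S)^{17},&n=4.\end{cases}$$

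Appendix A contains the proofs.

**What do the bounds say about bits?** Fix $n$ and $a$. Any test achievable with $B$ bits of randomized memory is achievable with $2B+\log B+O(1)$ bits of deterministic memory. For $n\ge7$, some tests need $2B-\log B-O(1)$ bits. Thus (Q1) has a positive answer, while the constant overhead in (Q2) fails in general.

**Where does the advantage come from?** A single randomized transition can draw a $B$-bit guess and consult a table indexed by both the old state and the guess, without ever storing the two together. The table has $S^2$ entries. A deterministic $S$-state machine, by contrast, is described by $O(S\log S)$ bits.

**Scope.** The hard problems are obtained by counting and are not explicit. We do not determine the logarithmic factors, or the exact exponents for $n=3$ and $n=4$.

## 3. Case Studies

We now take $n=2$, the setting of most classical work. Here the overhead is constant for both testing and estimation. The proofs are in Appendix B.

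### 3.1. Case Study 1: Testing a Coin

**Theorem 3.1.** *Let $n=2$. For every problem $H$ and every $0<\delta\le1/3$,*
$$D_\delta(H)\le C\log(1/a)\,R_\delta(H).$$
*For each $a\le1/3$, some problem has $R_{1/3}(H)=2$ and $D_{1/3}(H)\ge\log_3\frac1{12a}$.*

The largest possible saving for coins is therefore $\log\log(1/a)\pm O(1)$ bits. On two letters, this extends Hellman's theorem [7] to arbitrary composite hypotheses. The second statement is a quantitative form of the phenomenon found in [9] and studied in [1].

### 3.2. Case Study 2: Estimating a Function of the Bias

Suppose each state outputs a point $o(s)$ of a convex set. Let $\mathcal L(y,p)\ge0$ be a loss that is convex in $y$. The *risk* at $p$ is $\sum_s\mu_p(s)\mathcal L(o(s),p)$.

**Theorem 3.2.** *Let $n=2$. For every $S$-state estimator, there is a deterministic estimator with at most $C\log(1/a)\,S$ states whose risk is at most seven times as large at every $p\in\Delta$.*

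For the bias itself under squared loss, [2] obtains the optimal deterministic rate on the whole interval $[0,1]$. Theorem 3.2 stays away from the endpoints, but covers every target and every convex loss.

## 4. Conclusions

For sources without rare letters, the worst-case cost of determinism in finite-memory testing is quadratic in the number of states, up to logarithmic factors. The upper bound holds because very slow time scales can be shortened with little effect on the equilibrium. The lower bound holds because a randomized transition can read a table that no small deterministic machine can encode. Two letters permit only a constant-factor gap, and four permit a polynomial one. Whether three letters permit a polynomial gap remains open.

## Appendix A. Proofs of main results

For sufficiency, we repeatedly accelerate the transitions between groups of states. The extra flow is sent to a designated hub in each group, so it barely disturbs the proportions within the group. This makes all time scales at most $2^{O(S\log S)}$, after which direct simulation is affordable. For necessity, we hide the row and column of a table in the digits of $p$. The machine learns the row, guesses the column, reads the entry, and then checks its guess.

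We use one standard tool throughout. For a chain on $S$ states, let $q_{st}$, $s\ne t$, be its transition probabilities, or its jump rates in continuous time. A *forest* is an acyclic set of directed edges with $q_{st}>0$, at most one leaving each state. Its weight is the product of these $q_{st}$. It is *maximal* if it has the largest possible number of edges.

**Theorem A.1 (Markov chain tree theorem [11]).** *The long-run law from $s_0$ is $\mu(t)=W_t/W$. Here $W$ is the total weight of the maximal forests, and $W_t$ is the total weight of those in which the path from $s_0$ ends at $t$.*

All maximal forests have the same number of edges, which is less than $S$. Hence, as in [14], for $0<\alpha\le\alpha'$,
$$\alpha q\le q'\le\alpha' q\quad\Longrightarrow\quad(\alpha/\alpha')^S\mu\le\mu'\le(\alpha'/\alpha)^S\mu.\tag{1}$$
Call a family of rates *linear* if $q_{st}(p)=\sum_ip_iq^i_{st}$ with all $q^i_{st}\ge0$. Such a family satisfies
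$$a\,q(p')\le q(p)\le a^{-1}q(p')\qquad(p,p'\in\Delta).\tag{2}$$
We write $u$ for the uniform distribution on $[n]$, and $q(X,Y)=\sum_{s\in X,\,t\in Y}q_{st}$. The hitting time of a set $Z$ is $T_Z$. The notation $\mu\approx_\varepsilon\nu$ means $e^{-\varepsilon}\nu\le\mu\le e^\varepsilon\nu$ entrywise.

### A.1. Proof of sufficiency

*Proof of Theorem 2.3.* We use Theorem A.2 and Lemma A.5, which are proved below.

**Step 1: Irreducibility.** Delete the states that cannot be reached from $s_0$. If one state remains, there is nothing to prove. Otherwise, keep writing $S$ for the number of states.

Let the machine restart from $s_0$ with probability $\xi$ at each step. The chain is now irreducible. Its stationary law $\pi_p$ is an Abel mean of the original laws of $M_t$, so $\pi_p\to\mu_p$ as $\xi\to0$. By (1), the maps $p\mapsto\pi_p$ are equicontinuous on the compact set $\Delta$, so the convergence is uniform. Fix $\xi$ such that $\pi_p(E)\le\mu_p(E)+\zeta/4$ for all $p$ and $E$. Let $P(p)$ be the resulting transition matrix.

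**Step 2: Shortening the time scales.** Put $q_{st}(p)=\pi_u(s)P_{st}(p)$. The stationary law of these rates is $\varphi_p(s)\propto\pi_p(s)/\pi_u(s)$. It is uniform at $p=u$, so (1) and (2) give
$$\varphi_p(s)\ge a^{2S}/S.\tag{3}$$
Theorem A.2 provides linear rates $q^*$, with total exit rates at most $2$ and stationary law $\varphi^*_p\approx_{0.01}\varphi_p$. Under these rates, some state $r$ is hit in expected time at most $T$ from every state, where $T\ge1$ and $\log T=O(S\log S\log(1/a))$.

**Step 3: Removing tiny rates.** Add $\kappa=a^{2S}/(1000S^2T)$ to every off-diagonal coefficient of $q^*$. Let $Q^*$ and $\hat Q$ be the generators before and after this change, and let $\hat\varphi$ be the new stationary law. For a state $s$, define
$$\psi(t)=\mathbb E_t\int_0^{T_r}\big(\mathbf 1\{Y_v=s\}-\varphi^*(s)\big)\,dv,$$
where $Y$ has generator $Q^*$. Then $|\psi|\le T$, and $Q^*\psi=\varphi^*(s)-\mathbf 1_s$ away from $r$. The identity also holds at $r$, because both sides have $\varphi^*$-mean zero. Therefore
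$$|\hat\varphi(s)-\varphi^*(s)|=|\hat\varphi(\hat Q-Q^*)\psi|\le2S\kappa T=0.002\,a^{2S}/S.$$
By (3), $\hat\varphi_p\approx_{0.02}\varphi_p$.

**Step 4: Restoring the weights.** Put $\gamma=\zeta a^{2S}/(4S)$ and $w_s=\max\{\pi_u(s),\gamma\}$. Define a machine that, on letter $i$, moves from $s$ to $t\ne s$ with probability
$$x^i_{st}=\frac{\gamma\,(q^{*i}_{st}+\kappa)}{3n\,w_s},$$
and otherwise stays at $s$. These probabilities sum to at most one, since $\sum_tq^{*i}_{st}\le n\sum_tq^*_{st}(u)\le2n$. The stationary law is $\nu_p(s)\propto w_s\hat\varphi_p(s)$. Using (3),
$$\nu_p(E)\le e^{0.04}\,\frac{\sum_{s\in E}\pi_u(s)\varphi_p(s)+\gamma}{\sum_s\pi_u(s)\varphi_p(s)}\le e^{0.04}\big(\pi_p(E)+\zeta/4\big).$$
Every $x^i_{st}$ is at least $2^{-L}$, for an integer $L=O(S\log S\log(1/a)+\log(1/\zeta))$.

**Step 5: Rounding and simulation.** Round each $x^i_{st}$ down to $b=\lceil\log(400S)\rceil$ significant binary digits, and put the remaining probability on the diagonal. The relative change is at most $1/(200S)$. By (1), the stationary law changes by a factor of at most $e^{0.01}$.

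The binary expansions in each row now contain at most $\ell=Sb+L+b$ ones in total. Lemma A.5 gives a deterministic machine with $O(nS\ell)$ states and
$$\mu'_p(E)\le e^{0.06}\big(\mu_p(E)+\zeta/2\big)\le1.1\,\mu_p(E)+\zeta.\qquad\square$$

*Proof of Corollary 2.4.* We first reduce the error by a constant factor. By Step 1, an optimal tester can be made irreducible with an arbitrarily small increase in error. Give it a counter $j\in\{0,1,2,3\}$. At each step, with probability $\xi$, skip the usual transition and instead move the counter up if $o(s)=1$, or down if $o(s)=0$, staying within range. Output $1$ exactly when $j\ge2$.

The new stationary law $\nu$ satisfies the flow balance $\nu(j,\{o=1\})=\nu(j+1,\{o=0\})$. Consider any limit point of these laws as $\xi\to0$ and the source tends to $p$. It is stationary for the original chain at each counter value, so it has the form $m_j\pi_p(s)$. Flow balance forces $m_j\propto\rho^j$, where $\rho=\pi_p(o=1)/\pi_p(o=0)$.

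By compactness, the probability of output $1$ tends to $\rho^2/(1+\rho^2)$ uniformly on $\Delta$. Since $\delta^2/(\delta^2+(1-\delta)^2)\le3\delta/5$, we obtain a tester with $S\le4R$ states and error at most $2\delta/3$.

Applying (1) and (2) to one point of each hypothesis gives $\delta\ge a^{2S}/2$. Theorem 2.3 with $\zeta=\delta/10$ now yields the stated size and an error below $\delta$. $\square$

The next theorem is the core of the argument.

**Theorem A.2 (Shortening time scales).** *Let $q$ be an irreducible linear family on $S\ge2$ states, with total exit rates at most $1$ on $\Delta$. Suppose its stationary law $\varphi_p$ is uniform at $p=u$. Then there are a linear family $q^*\ge q$ and a state $r$ such that, for every $p\in\Delta$:*

1. *the total exit rates are at most $2$;*
2. *$\varphi^*_p\approx_{0.01}\varphi_p$;*
3. *$r$ is hit from every state in expected time at most $(1/a)^{CS\log S}$.*

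*Proof.* Put $\beta=2/a^2$, $\eta=1/(1000S^3)$ and $\tau_0=1$. We maintain a partition into blocks, each containing one *hub*, and start from singletons. An edge is *crossing* if its ends lie in different blocks. Each stage may increase some rates and then merges two blocks.

Let $Z_k$ be the set of hubs after stage $k$. We show by induction that, for all $p\in\Delta$, the current stationary law is $\approx_{k/(100S)}\varphi_p$ and the current rates satisfy
$$q(X,X^c)\ge\beta^{|X|}/\tau_k\qquad\text{whenever }X\ne\varnothing\text{ and }X\cap Z_k=\varnothing.\tag{4}$$
Both statements are trivial for $k=0$.

The first statement makes the stationary law nearly uniform at $u$. Flow balance at $u$, followed by (2), then gives
$$q(X^c,X)\le\beta\,q(X,X^c)\qquad\text{for all }X\text{ and all }p\in\Delta.\tag{5}$$

**Step 1: Acceleration.** At the start of stage $k$, Lemma A.3 bounds the expected hitting time of $Z_{k-1}$ by $T=S^2\tau_{k-1}$. Set
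$$\lambda_k=\frac{a\eta}{S^3\tau_{k-1}}.$$
Let $\lambda>0$ be the largest crossing rate at $u$. If $\lambda\ge\lambda_k$, change nothing. Otherwise apply Lemma A.4 with $K=\lambda_k/\lambda$. Its hypothesis holds at every $p$, because $K\,T\cdot S\lambda/a=\eta$.

The family stays linear, since $K$ does not depend on $p$. The stationary law changes by a factor of at most $e^{1/(100S)}$, and each exit rate grows by at most $\eta$.

In both cases, some crossing edge now has rate at least $\lambda_k/2$ at $u$. Indeed, after an acceleration, the largest old crossing rate and the rate added on its account sum to $\lambda_k$.

**Step 2: Merging.** Merge the two blocks joined by such an edge, and keep the hub of the larger one. Let $m_k$ be the size of the smaller block, and put
$$\tau_k=\frac{2\beta^{m_k+1}}{a\lambda_k}=1000\,S^6\beta^{m_k+2}\,\tau_{k-1}.$$

**Step 3: Verifying (4).** Let $X$ be nonempty and disjoint from $Z_k$. It is not a union of current blocks, so some merging edge has exactly one end in $X$. Let $j$ be the first stage with such an edge.

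Then $X$ is a union of blocks from stage $j-1$. The hub of each of these blocks was discarded at one of the stages $j,\ldots,k$, and at that stage the whole block lay on the smaller side. Hence $|X|\le m_j+\cdots+m_k$.

Rates never decrease, so the $j$-th merging edge has rate at least $a\lambda_j/2$ at $p$. Whichever way it points, (5) gives
$$q(X,X^c)\ge\frac{a\lambda_j}{2\beta}=\frac{\beta^{m_j}}{\tau_j}\ge\frac{\beta^{m_j+\cdots+m_k}}{\tau_k}\ge\frac{\beta^{|X|}}{\tau_k}.$$

**Step 4: The final time scale.** After $S-1$ stages, one hub $r$ remains. Each time a state lies on the smaller side, its block at least doubles, so $\sum_km_k\le S\log S$. Thus $\log\tau_{S-1}=O(S\log S\log(1/a))$, and Lemma A.3 gives the hitting-time bound. $\square$

It remains to prove the three lemmas.

**Lemma A.3.** *Let $q$ be irreducible, with $q(X^c,X)\le\beta q(X,X^c)$ for all $X$, where $\beta\ge1$. Let $Z\ne\varnothing$, and suppose $q(X,X^c)\ge\beta^{|X|}/\tau$ for every nonempty $X$ disjoint from $Z$. Then $\mathbb E_sT_Z\le S^2\tau$ for every $s$.*

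*Proof.* Start outside $Z$. Order the states outside $Z$ by their expected occupation times before $T_Z$, say $g_1\ge\cdots\ge g_m$, and put $g_{m+1}=0$. Let $X_i$ consist of the first $i$ states.

Up to time $T_Z$, the number of exits from $X_i$ is at most one more than the number of entrances. Taking expectations,
$$g_i\,q(X_i,X_i^c)\le1+g_{i+1}\,q(X_i^c,X_i).$$
Hence $g_i\le\tau\beta^{-i}+\beta g_{i+1}$. Iterating gives $g_1\le S\tau$, so $\sum_ig_i\le S^2\tau$. $\square$

**Lemma A.4.** *Let $q$ be irreducible. Fix a partition with one hub in each block, and let $Z$ be the set of hubs. Let $e_s$ be the total crossing rate out of $s$, and suppose $\mathbb E_sT_Z\le T$ for all $s$. Let $K\ge1$ satisfy $KT\max_se_s\le\eta\le1/(2S)$.*

*For each crossing edge $(s,t)$, add $(K-1)q_{st}$ to the rate from $s$ to the hub of the block of $t$. Then the old and new stationary laws satisfy $\varphi'\approx_{10S^2\eta}\varphi$.*

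*Proof.* Primes refer to the new chain. For $s,t\notin Z$, let $G(s,t)$ be the expected time spent at $t$ before $T_Z$, starting from $s$.

All added jumps end in $Z$. Outside $Z$, they therefore act as killing at rates $c_s=(K-1)e_s$. The resolvent identity gives
$$0\le G-G'=G'\operatorname{diag}(c)\,G\le G\operatorname{diag}(c)\,G.$$
By the strong Markov property at $v$, we have $G(s,v)G(v,t)\le G(v,v)G(s,t)$. Since $c_vG(v,v)\le\eta$, it follows that $(1-S\eta)G\le G'\le G$.

For $r\in Z$, define $g_r=\mathbf 1_r$ on $Z$, and $g_r(t)=\sum_{s\notin Z}q_{rs}G(s,t)$ for $t\notin Z$. Rates into non-hubs are unchanged, so
$$(1-S\eta)g_r\le g'_r\le g_r.\tag{6}$$
Eliminating the non-hubs from the stationarity equations [13] shows that $\varphi=\sum_{r\in Z}\varphi(r)g_r$. It also shows that $\varphi|_Z$ is stationary for the irreducible rates
$$\bar q_{rz}=\sum_{s\ne z}g_r(s)q_{sz}\qquad(r,z\in Z,\ r\ne z).$$

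Fix distinct hubs $r,z$. Let $B$ be the block of $z$, and put $N=\sum_{s\notin B}g_r(s)\,q(\{s\},B)$. Consider the original chain from $r$ until its first jump that lands in $Z$. After division by the exit rate of $r$, the number $N$ is the expected number of entrances into $B$, and $\bar q_{rz}$ is the probability of ending at $z$.

The excursion ends at $z$ exactly when some entrance into $B$ is followed by no further crossing jump, and there is at most one such entrance. After any entrance, a further crossing has probability at most $T\max_se_s\le\eta$. Therefore $(1-\eta)N\le\bar q_{rz}\le N$.

Now $\sum_{s\ne z}g_r(s)q'_{sz}=\bar q_{rz}+(K-1)N$. Together with (6), this gives
$$(1-S\eta)\,K\bar q\le\bar q'\le(1-\eta)^{-1}K\bar q.$$
By (1), the normalized stationary laws on $Z$ differ by a factor of at most $e^{4S^2\eta}$. Extending them by (6) and normalizing gives a factor of at most $e^{8S^2\eta+2S\eta}\le e^{10S^2\eta}$. $\square$

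**Lemma A.5.** *Let an irreducible machine have $S$ states and stationary law $\pi_p$. Suppose the entries in each row of each $P_i$ have finite binary expansions, with at most $\ell$ ones in total. Then there is a labeled deterministic machine with $O(nS\ell)$ states whose label has long-run law $\approx_{0.01}\pi_p$ for all $p\in\Delta$.*

*Proof.* Three states produce a fair bit [16]: read pairs of letters until exactly one member of a pair is letter $1$, and report which. Let $\theta\ge2$ be the expected duration of this procedure. It depends on $p$.

For each row of $P_i$, build a binary tree with one leaf marked $t$ at depth $j$ for each digit $1$ in position $j$ of the entry for $t$ [10]. Such a full tree exists by Kraft's equality. It has fewer than $\ell$ internal nodes.

Simulate one step from $s$ using only states labeled $s$. First wait for $m=\lceil\log(200\ell)\rceil$ consecutive fair bits equal to $1$. Then read a fresh letter $i$, and descend the tree of row $s$ of $P_i$ using fair bits. This takes $O(n\ell)$ states for each $s$ and reproduces the original transition law.

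The wait has mean $W=\theta(2^{m+1}-2)$, the same for every $s$. The rest of the step has mean at most $1+\theta\ell\le W/100$. By the renewal-reward theorem, the long-run mass of label $s$ is proportional to $\pi_p(s)$ times the mean duration of a step from $s$. All these means lie in $[W,1.01W]$. $\square$

### A.2. Proof of necessity

*Proof of Theorem 2.5.* Constants in this proof may depend on $n$ and $a$. Take $(g,d)=(3,6)$ if $n\ge7$, $(g,d)=(2,4)$ if $n\in\{5,6\}$, and $(g,d)=(2,3)$ if $n=4$. In each case $d\le n-1$ and $d-g\le g$.

**Step 1: The hypotheses.** Fix integers $b\ge2$ and $\ell\ge1$. For a word $w$ over $\{0,\ldots,b-1\}$, let $\operatorname{val}(w)=\sum_kw_k(b+1)^{-k}$. Put $\sigma=(1/n-a)/6$. Encode a tuple $(w^1,\ldots,w^d)$ of words of length $\ell$ by
$$p_i=\frac1n+\sigma\operatorname{val}(w^i)\quad(i\le d),\qquad p_n=\frac1n-\sigma\sum_{i\le d}\operatorname{val}(w^i),$$
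with all other coordinates equal to $1/n$. This gives $N=b^{d\ell}$ distinct points of $\Delta$. Each nonconstant Boolean function $F$ on the tuples defines a testing problem $H_F$.

**Step 2: Comparing with a threshold.** Let $0<t<1$, and suppose $|p_i-t|\ge\gamma$. Run a walk from $0$ until it reaches $\pm m$. On letter $i$, it moves up with probability $1-t$. On any other letter, it moves down with probability $t$. Otherwise it stays put.

The ratio of up to down probabilities is $\rho=p_i(1-t)/((1-p_i)t)$, and $|\ln\rho|\ge4\gamma$. By the gambler's ruin formula, the exit side gives the sign of $p_i-t$, except with probability at most $e^{-4m\gamma}$.

**Step 3: Reading one digit.** The subroutine $\mathrm{Digit}(i,k)$ scans the words $v$ of length $k$ in increasing order. For each one, it uses Step 2 to compare $\operatorname{val}(w^i)$ with
$$\operatorname{val}(v)+\Big(1-\frac1{2b}\Big)(b+1)^{-k}.$$
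It stops at the first answer "below," or at the last word, and returns $v_k$.

The digits after position $k$ contribute at most $(1-1/b)(b+1)^{-k}$. Each comparison therefore has gap at least $\gamma=\sigma(b+1)^{-k}/(2b)$. If all comparisons are correct, the scan stops at the true prefix of $w^i$.

Give each comparison error at most $(2b)^{-k}/18$. The subroutine then errs with probability at most $2^{-k}/18$, and it uses
$$O\big(k\,b^{k+1}(b+1)^k\log b\big)$$
states. It needs no stored information about $w^i$.

**Step 4: The randomized tester.** Repeat the following round.

1. *Read the row, least significant digits first.* For $k=\ell,\ldots,1$, call $\mathrm{Digit}(i,k)$ for each $i\le g$ and store the answers.
2. *Guess the column.* In one transition, guess $w^{g+1},\ldots,w^d$ uniformly and evaluate $F$ on the stored and guessed words. Keep only this bit and the guess.
3. *Check the guess, most significant digits first.* For $k=1,\ldots,\ell$, call $\mathrm{Digit}(i,k)$ for each $g<i\le d$. If an answer differs from the guessed digit, erase everything and restart. Otherwise erase that digit.

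If all checks pass, enter an absorbing state that outputs the saved bit.

For the analysis, let every round finish all its calls even after a mismatch. This does not change the law of its outcome. Given all the answers, the guess passes with probability exactly $b^{-(d-g)\ell}$. The machine therefore halts almost surely, and the answers in the halting round have their unconditional distribution. Its error is at most $d\sum_k2^{-k}/18\le1/3$.

During any call at level $k$, at most $g(\ell-k+1)$ digits and one bit are stored outside the subroutine. Summing over the calls, the number of states is
$$O\Big(b^{g\ell+g+1}\log b\ \sum_{k=1}^{\ell}k\Big(\frac{b+1}{b^{g-1}}\Big)^{k}\Big).\tag{7}$$

**Step 5: Counting.** Up to naming the start state and padding with unused states, there are at most $2^TT^{nT}$ deterministic testers with at most $T$ states. Each solves at most one of the $2^N-2$ problems $H_F$ with error below $1/2$. Hence some $F$ has
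$$D_{1/3}(H_F)=\Omega(N/\log N).$$

If $g=3$, take $b=2$. Then (7) is $O(8^\ell)$. The largest $\ell$ for which this bound is at most $S$ gives $N=64^\ell=\Theta(S^2)$.

If $g=2$, take $b=\lceil\log S\rceil$. For $\ell\le b$, we have $(1+1/b)^\ell\le e$, so (7) is $O(b^{2\ell+6})$. The largest $\ell$ for which this bound is at most $S$ satisfies $\ell\le b$ and $b^{2\ell}=\Omega(S/b^8)$. Thus $N=\Omega(S^{d/2}/(\log S)^{16})$.

In both cases $\log N=O(\log S)$, which gives the stated bounds. $\square$

## Appendix B. Proofs regarding coins

Let $n=2$ and $z=p_1/p_2\in[a,1/a]$. In Theorem A.1, the weights of the maximal forests are homogeneous polynomials in $p$, all of the same degree. Every $S$-state machine therefore satisfies
$$\mu_p(s)=\frac{\sum_{j<S}c_{s,j}z^j}{\sum_t\sum_{j<S}c_{t,j}z^j},\qquad c_{s,j}\ge0.\tag{8}$$
For a tester, let $A_y(z)$ be the sum of the numerators over the states with output $y$. Both upper bounds use Lemma B.1 below.

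*Proof of Theorem 3.1.*

**Step 1: Upper bound.** Take an optimal tester, with $S=R_\delta(H)$ states. For $p\in H_y$,
$$\frac{A_{1-y}}{A_y}\le\frac{\delta}{1-\delta}\le\min\Big\{\frac12,\frac{3\delta}2\Big\},\qquad\text{so}\qquad\Big(\frac{A_{1-y}}{A_y}\Big)^6\le\frac{3\delta}{64}.$$
Apply Lemma B.1 to the coefficients of $A_0^6+A_1^6$, with $N=6S$. At label $j$, output an index $y$ for which the coefficient of $z^j$ in $A_y^6$ is largest. That coefficient is at least half of the total. On $H_y$, the error is thus at most $14(A_{1-y}/A_y)^6\le\delta$.

**Step 2: Lower bound.** Test $z_0=a/(1-a)$ against $z_1=4z_0$. Both coins lie in $\Delta$ when $a\le1/3$. Let a two-state machine move from $0$ to $1$ on letter $1$, and from $1$ to $0$ with probability $2z_0$ on letter $2$. Its long-run odds are $z/(2z_0)$, so its error is $1/3$.

Now take a deterministic tester with $T$ states and error at most $1/3$. Its odds $A_1/A_0$ are at most $1/2$ at $z_0$ and at least $2$ at $z_1$. A term in the forest expansion is specified by marking each state as a root or assigning it a letter. Hence $A_0$ and $A_1$ have nonnegative integer coefficients with total sum at most $3^T$.

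Suppose $3^Tz_1<1/2$, and let $c_yz^{j_y}$ be the lowest term of $A_y$. For $0<z\le z_1$,
$$c_yz^{j_y}\le A_y(z)\le\min\{1.5\,c_y,\,3^T\}\,z^{j_y}.$$
If $j_1>j_0$, the odds at $z_1$ are below $1/2$. If $j_1<j_0$, the odds at $z_0$ exceed $2$. If $j_1=j_0$, the two odds differ by a factor of at most $2.25$. Each case is a contradiction, so $3^T\ge1/(2z_1)\ge1/(12a)$. $\square$

*Proof of Theorem 3.2.* In (8), put $c_j=\sum_sc_{s,j}$, and apply Lemma B.1 with $N=S$ and $c_S=0$. At label $j$, output $\bar o_j=\sum_sc_{s,j}\,o(s)/c_j$. Convexity gives $c_j\mathcal L(\bar o_j,p)\le\sum_sc_{s,j}\mathcal L(o(s),p)$. Multiply by $7z^j/\sum_kc_kz^k$ and sum over $j$. $\square$

**Lemma B.1.** *Let $N\ge1$, and let $c_0,\ldots,c_N\ge0$ be not all zero. There is a deterministic machine with $O(N\log(1/a))$ states, labeled by indices $j$ with $c_j>0$, such that label $j$ has long-run mass at most $7c_jz^j/\sum_kc_kz^k$ for every $p\in\Delta$.*

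*Proof.* For $0\le k\le N$, put
$$\hat c_k=\max_j\,c_j(a/2)^{|k-j|},$$
and let $J(k)$ attain the maximum. Let $w_k$ be the power of two in $[\hat c_k,2\hat c_k)$. Adjacent weights differ by a factor of at most $4/a$.

Define a machine on $\{0,\ldots,N\}$. On letter $1$, it moves from $k$ to $k+1$ with probability $\min\{1,w_{k+1}/w_k\}$. On letter $2$, it moves to $k-1$ with probability $\min\{1,w_{k-1}/w_k\}$. Otherwise, or if the move would leave the range, it stays put. By detailed balance, its stationary law is proportional to $w_kz^k$. Moreover,
$$\sum_{k:\,J(k)=j}w_kz^k\le2c_jz^j\sum_k2^{-|k-j|}\le6c_jz^j,\qquad\sum_kw_kz^k\ge\sum_kc_kz^k.$$
Apply Lemma A.5 with $\ell=O(\log(1/a))$, and replace each label $k$ by $J(k)$. Since $6e^{0.01}<7$, the claim follows. $\square$

## Appendix C. Broader contextual discussions

**Finite-memory inference.** Hellman and Cover [8] found the optimal error of randomized machines for two simple hypotheses. Later work treats bias estimation [11, 2], uniformity testing [3], entropy estimation [5] and adversarial testing [12]. Some of these upper bounds are deterministic and others are randomized. Our long-run error criterion is the one used in [3].

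**Earlier comparisons.** For simple hypotheses, randomization can improve the exponent with which the error decays in $S$ [1]. For a fixed pair of distributions, this amounts to a constant factor in the number of states [7]. In Theorem 2.5, the alphabet, the lower bound on letter probabilities and the error are all fixed, yet the gap is polynomial.

**Origins of the tools.** Derandomizing a machine with bits extracted from its own input appears in [11], and Lemma A.5 combines that idea with [16, 10]. Grouping states by time scale is classical [6, 13]. The additional content of Theorem A.2 is a single modification that works for all $p\in\Delta$, keeps the rates linear in $p$, and bounds the final time scale. Its merging rule is the familiar union by size. Recomputing digits instead of storing them is a standard device in space-bounded computation, and the counting step follows Shannon [15]. Lemma B.1 applies the Metropolis rule to the Lipschitz envelope of $\log c_j$.
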